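\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tby}{\tilde{\mathbf{y}}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\DISJ}{\mathrm{DISJ}}
\newcommand{\IP}{\mathrm{IP}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sublinear-Size Smooth Neural Networks\\ for All De Morgan Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

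\begin{document}
\maketitle

\begin{abstract}
A ReLU network needs $\Omega(d)$ neurons to compute set disjointness, whatever its depth and weights. Disjointness is a formula with $2d$ leaves, so for ReLU the gate-by-gate simulation of formulas is optimal. We ask whether some formula is equally hard for smooth activations, and show that none is. If the activation has a nonzero second derivative at even one point, then every De Morgan formula with $S$ leaves is computed by a network with $S^{2/3+o(1)}$ neurons. This covers sigmoid, tanh, GELU, SiLU and the square. Polynomial savings were previously known for particular functions, such as selection and inner product. We also obtain polynomial savings for all constant-depth circuits of symmetric gates, measured by their number of wires. Consequently, lower bounds for smooth networks meet complexity-theoretic barriers already at sublinear size. Our results rely on a method for evaluating a polynomial at many points at once. The results of all the evaluations are stored as the algebraic conjugates of one real number, and are recovered from that number by multiplications alone.
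\end{abstract}

\section{Introduction}

Few lower bounds on the size of neural networks hold for explicit Boolean functions with no restriction on depth or weights. One of them is due to \citet{vrps}, who used communication complexity to show that disjointness and inner product require $\Omega(d)$ neurons. They derived from it a size separation for benign (Lipschitz and efficiently computable) real functions. They also showed that going much beyond linear size would solve open problems in circuit complexity.

Their lower bound applies to every piecewise-linear activation. It is notable that so simple a function as disjointness attains it. Disjointness is an AND of $d$ clauses of width two, and hence real weights, unbounded fan-in and reuse of intermediate values together save only a constant factor over evaluating a formula one gate at a time.

Many activations in current use are not piecewise linear. For the sigmoid, \citet{lrww} recently showed that inner product can be computed with $\co(\sqrt{d\log d})$ neurons. However, inner product is a function of a single quadratic form, and a smooth neuron can multiply. One might therefore expect the linear lower bound to return for a formula with many alternations and full degree, such as the balanced AND-OR tree. This leads to our question:
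\begin{center}
\emph{Is there any formula on which a smooth network must spend a constant number of neurons per gate?}
\end{center}
We show that there is no such De Morgan formula. We call an activation \emph{curved} if it has a nonzero second derivative at some point, and we assume nothing else about it.

\paragraph{Size separation for formulas.}
Sigmoid networks have long been known to be smaller than threshold circuits for some functions \citep{mss,ds}. \citet{koiran} computed the selection function with $\co(\sqrt d)$ neurons, a bound that ReLU networks also achieve. The inner-product bound of \citet{lrww}, which is the closest result to ours, separates sigmoid from ReLU. These results concern individual functions, and to our knowledge no sublinear simulation of general formulas was known for any standard activation. We show:
\begin{itemize}
\item For every curved activation, every De Morgan formula with $S$ leaves is computed by a network of size $S^{2/3+o(1)}$. If connections may not skip layers, size $S^{4/5+o(1)}$ suffices.
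\item Among activations with finitely many twice-differentiable pieces, a linear lower bound for formulas holds \emph{exactly} for the piecewise-linear ones. Thus, \citet{vrps} covered every activation of this kind for which such a bound is true.
\end{itemize}

\paragraph{Barriers at sublinear size.}
The best known lower bound for an explicit Boolean function against unrestricted sigmoid networks is $\Omega(d^{1/4})$ \citep{koiran,lrww}. We give two obstacles to matching the linear bounds known for ReLU. For every curved activation:
\begin{itemize}
\item The ReLU lower bound for inner product holds even for recognizing a set of density $2^{-o(d)}$ on which the function is constant. A curved analogue for any explicit function, already at size $\co(d^{0.7})$, would give a superlinear lower bound for circuits of logarithmic depth.
\item Every depth-$\Delta$ circuit of symmetric gates with $W$ wires has a network of size $\co(W^{1-2^{-\Delta-2}})$. Hence, any $d^{1-o(1)}$ lower bound for networks gives polynomially superlinear wire lower bounds for these circuits at all constant depths.
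\end{itemize}

\paragraph{Parallel evaluation.}
Both simulations rest on one theorem. Suppose that a polynomial of degree $D$ can be computed with $C$ neurons, has moderate coefficients, and tolerates small input noise. Then $\ell$ independent evaluations on Boolean points cost about $C+\ell D\log\ell$ neurons, rather than $\ell C$. We apply it to subformulas with $t$ leaves, which have approximating polynomials of degree $\co(\sqrt t)$ by results on quantum query complexity \citep{bbcmw,acrsz,reichardt}.

\paragraph{Connection to other packing methods.}
The construction of \citet{lrww} also packs many bits into one number and multiplies the packed numbers. A similar tradeoff appears in the Merlin--Arthur protocol of \citet{aw}. For formulas, the dependence on $D$ is critical. If we pack by Chinese remaindering, each slot needs about $D$ bits to hold its result, and applying the polynomial multiplies the length by $D$ again. Unpacking then costs $D^2\approx t$ per subformula, which saves nothing.

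We instead use the conjugates of an algebraic integer as approximate slots. This encoding, by scaling and rounding, comes from the homomorphic encryption scheme of \citet{ckks}, where a ring element is stored as a vector of coefficients. A network cannot afford that, and has to store the element as one real number. Our main technical step is to recover all the conjugates from this number, at a cost linear in $D$ per conjugate. It uses the classical fact that powers of a Pisot number approach the integers \citep{salem}.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notations.}
Vectors are written in bold, $[n]=\{1,\ldots,n\}$, and $\log$ is to base $2$. A \emph{literal} is a variable $x_i$ or its negation $1-x_i$. For $\bx,\by\in\{0,1\}^d$, the value $\DISJ_d(\bx,\by)$ indicates whether $\sum_i x_iy_i=0$, and $\IP_d(\bx,\by)$ is the parity of this sum.

\textbf{Neural networks.}
A \emph{$\sigma$-network} is a sequence of neurons, each of which applies $\sigma:\reals\to\reals$ to an affine function of the inputs and the earlier neurons. Its outputs are affine functions of the inputs and neurons. Its \emph{size} is the number of neurons, and its weights are arbitrary reals. It is \emph{layered} if each neuron reads only the preceding layer and the outputs read only the last layer. A network $N$ \emph{computes} a Boolean function $f$ if $|N(\bx)-f(\bx)|\le\frac13$ for all Boolean $\bx$.

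The lower bounds of \citet[Corollary~5.2]{vrps} hold in this model. Their protocol finds the active piece of each neuron in turn, which does not require layers, and one more comparison decides whether the output exceeds $\frac12$.

\textbf{Curved activations.}
An activation $\sigma$ is \emph{curved} if it is twice differentiable at some $z_0$ and $\sigma''(z_0)\ne0$. A network with activation $z\mapsto z^2$ is called \emph{quadratic}. Since $4uv=(u+v)^2-(u-v)^2$, two quadratic neurons can multiply two values, or copy a value to the next layer. By the following standard observation (cf.\ \citealp{ks}), it suffices to construct quadratic networks.

\begin{lemma}
\label{lem:curved}
Let $\sigma$ be curved. If a quadratic network of size $s$ is within $\frac14$ of $f$ on $\{0,1\}^d$, then a $\sigma$-network of size $2s$ computes $f$. If the first network is layered, so is the second.
\end{lemma}
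\begin{proof}
Replace each square $z^2$ by $(\sigma(z_0+hz)+\sigma(z_0-hz)-2\sigma(z_0))/(h^2\sigma''(z_0))$. By Taylor's theorem, this tends to $z^2$ uniformly on bounded sets as $h\to0$. By induction over the neurons, the output converges on each of the finitely many inputs.
\end{proof}

\textbf{Formulas and circuits.}
By a \emph{formula} we always mean a De Morgan formula: a binary tree of AND and OR gates whose leaves are literals or constants. In a \emph{symmetric circuit}, gates have unbounded fan-in, wires may be repeated or negated, and the value of each gate depends only on how many of its incoming wires carry $1$. We use the following known result.

\begin{theorem}[\citealp{reichardt}, with \citealp{bbcmw}]
\label{thm:adeg}
Every function that has a formula with $b$ leaves is within $\frac1{200}$, on all Boolean inputs, of a real multilinear polynomial of degree $\co(\sqrt b)$.
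\end{theorem}

\textbf{Polynomials.}
We write $\|p\|_1$ for the sum of the absolute values of the coefficients of $p$. We say that $p$ has \emph{height} at most $H$ if, for some integer $Q\ge1$, the polynomial $Qp$ has integer coefficients and $\|Qp\|_1\le2^H$. It has \emph{cost} at most $C$ if a quadratic network of size $C$ outputs exactly $p$ on all real inputs. The next definition is a complex version of the robust polynomials of \citet{bnrw}.

\begin{definition}
Let $Y\subseteq\{0,1\}^n$ and $g:Y\to\reals$. A polynomial $p$ \emph{$(\delta,\gamma)$-represents} $g$ if $|p(\tby)-g(\by)|\le\gamma$ for all $\by\in Y$ and all $\tby\in\complex^n$ with $\|\tby-\by\|_\infty\le\delta$.
\end{definition}

\textbf{Error reduction.}
Let $A(z)=3z^2-2z^3$, and let $A^j$ be its $j$-fold composition. Note that $A(1-z)=1-A(z)$. Hence, for $\beta\in\{0,1\}$ and $z\in\complex$ with $|z-\beta|\le\frac18$,
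\begin{equation}
\label{eq:amp}
|A(z)-\beta|\le4|z-\beta|^2 \qquad\text{and so}\qquad |A^j(z)-\beta|\le2^{-2^j}.
\end{equation}

\section{Parallel evaluation of polynomials}
\label{sec:parallel}

In the following theorem the cost of the polynomial is paid only once, and the remaining term does not depend on the number of variables.

\begin{theorem}
\label{thm:parallel}
There is an absolute constant $c$ such that the following holds. Let $p$ have degree at most $D$, height at most $H$ and cost at most $C$, where $D,H\ge1$. Suppose that $p$ $(\delta,\gamma)$-represents $g:Y\to\reals$, where $\delta,\gamma\in(0,\frac12]$. For $\ell\ge1$ let
\[
T=c\,\ell\left(H+D\log(\ell/\delta)+\log(1/\gamma)\right).
\]
Then there is a quadratic network of size at most $C+T$ which, given any $\by^1,\ldots,\by^\ell\in Y$, outputs each of $g(\by^1),\ldots,g(\by^\ell)$ to within $2\gamma$. Moreover:
\begin{enumerate}
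\item The guarantee remains true if every input bit is perturbed by at most $2^{-T}$.
\item If the size-$C$ network for $p$ is layered, then the result can be made layered, with size at most $C+\ell T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea (the full proof is in Appendix~\ref{app:parallel})]
For $m=2\ell$, the polynomial $z^{m+1}-8z^m-1$ has one root $\theta\in(8,9)$ and $m$ roots $\omega_j$ inside the unit disc. We encode each variable of $p$ by an integer polynomial whose value at $\omega_j$, after scaling, is close to the value of that variable in the $j$-th instance. The network holds only the value at $\theta$, which is linear in the input bits. One evaluation of $p$ then produces $R(\theta)$ for an integer polynomial $R$, and the desired results are the numbers $R(\omega_j)$.

For every $k\ge0$, the sum $\theta^kR(\theta)+\sum_j\omega_j^kR(\omega_j)$ is an integer. So for large $k$ the phase $\zeta_k=e^{2\pi\ii\theta^kR(\theta)}$ is close to $1$, and its imaginary part reveals $\sum_j\omega_j^kR(\omega_j)$. A linear map recovers all the $R(\omega_j)$ from $m+1$ consecutive sums of this form. Finally, the phases are cheap to compute. They are almost affine in $R(\theta)$ when $k$ is very negative, and they satisfy $\zeta_k=\zeta_{k-1}^8\zeta_{k-m-1}$.
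\end{proof}

\begin{remark}[Disjointness and inner product]
Take $p=\sum_{a\le n}y_ay'_a$ with $n\approx\sqrt{d\log d}$, and $\ell=\lceil d/n\rceil$. With Lemmas~\ref{lem:multilinear} and~\ref{lem:table}, the theorem gives networks of size $\co(\sqrt{d\log d})$ for every Boolean function of $\sum_{i\le d}x_iy_i$. Thus, the case $D=2$ recovers the inner-product bound of \citet{lrww}, for every curved activation.
\end{remark}

\section{Size separation for formulas}
\label{sec:formulas}

We now state our main result.

\begin{theorem}
\label{thm:formulas}
Let $\sigma$ be curved and let $\epsilon>0$. Every formula with $S$ leaves is computed by a $\sigma$-network of size $\co(S^{2/3+\epsilon})$, and by a layered $\sigma$-network of size $\co(S^{4/5+\epsilon})$. The hidden constants depend only on $\epsilon$.
\end{theorem}

\begin{proof}[Proof idea (the full proof is in Appendix~\ref{app:formulas})]
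We write the formula as a top formula applied to $\ell=\co(S/t)$ formulas with at most $t$ leaves each. These small formulas have different shapes, whereas Theorem~\ref{thm:parallel} requires a single polynomial. We therefore construct one polynomial, of degree about $\sqrt t$ and cost about $t$, that receives the shape as part of its input. Evaluating all the small formulas then takes about $t+(S/t)\sqrt t$ neurons, and we choose $t\approx S^{2/3}$. The top formula has only $\co(S^{1/3})$ gates, and is simulated directly.
\end{proof}

An activation with finitely many twice-differentiable pieces is either piecewise linear or curved. Since $\DISJ_d$ has a formula with $2d$ leaves, Theorem~\ref{thm:formulas} and the lower bound of \citet{vrps} give a dichotomy.

\begin{corollary}
Let $\sigma$ be twice differentiable outside a finite set.
\begin{itemize}
\item If $\sigma$ is piecewise linear, then some formulas with $S$ leaves require $\sigma$-networks of size $\Omega(S)$.
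\item Otherwise, all formulas with $S$ leaves have $\sigma$-networks of size $S^{2/3+o(1)}$.
\end{itemize}
\end{corollary}

\begin{remark}[The exponent]
We do not know whether $2/3$ is optimal. For piecewise-polynomial activations it cannot be lowered below $1/2$, by the VC-dimension method of \citet{koiran}. Indeed, in a network of size $s$ for $\DISJ_d(\bx,\by)$, the vector $\bx$ enters only through $s+1$ real parameters. The condition that the output exceeds $\frac12$ is a Boolean combination of $2^{\co(s)}$ polynomial inequalities of degree $2^{\co(s)}$. By \citet{gj}, the resulting class of functions of $\by$ has VC dimension $\co(s^2)$. It shatters the $d$ unit vectors, so $s=\Omega(\sqrt d)$.
\end{remark}

\begin{remark}[Scope]
Our networks are deep and their weights are not polynomially bounded. The ReLU lower bound permits both, so the separation is due to the activation alone. Theorem~\ref{thm:formulas} does not cover formulas with XOR gates, for which Theorem~\ref{thm:adeg} fails.
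\end{remark}

\section{Barriers to size lower bounds}
\label{sec:barriers}

Theorem~\ref{thm:formulas} leaves open whether a linear lower bound can be proved for an explicit function that has no small formula. We give two barriers.

\subsection{Barriers to lower bounds on dense sets}

The linear lower bound for $\IP_d$ in \citet[Appendix~C.4]{vrps}, which builds on \citet{clv}, uses only two facts: the accepted set is dense, and it contains no rectangle with more than $2^d$ entries. It therefore applies to the indicator of \emph{any} set of density $2^{-o(d)}$ on which $\IP_d$ is constant. For curved activations, such a statement fails for a large class of functions.

\begin{theorem}
\label{thm:valiant}
Let $\sigma$ be curved, and let $f:\{0,1\}^d\to\{0,1\}$ have Boolean circuits of fan-in two, size $\co(d)$ and depth $\co(\log d)$. Then $f$ is constant on a set of density $2^{-\co(d/\log\log d)}$ whose indicator is computed by a $\sigma$-network of size $\co(d^{0.7})$.
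\end{theorem}

The proof combines Theorem~\ref{thm:formulas} with the depth reduction of \citet{valiant}, and appears in Appendix~\ref{app:valiant}.

\begin{remark}[Barrier to extending the ReLU argument]
Finding an explicit function without circuits of linear size and logarithmic depth is a problem that goes back to \citet{valiant}. By Theorem~\ref{thm:valiant}, it would be solved by any extension of the dense-set lower bound to curved networks of size $\co(d^{0.7})$, for any explicit function.
\end{remark}

\subsection{Barriers to $d^{1-o(1)}$ lower bounds}

Our second barrier does not depend on the method of proof.

\begin{theorem}
\label{thm:symmetric}
Let $\sigma$ be curved and let $\Delta\ge1$ be a constant. Every symmetric circuit of depth $\Delta$ with $W$ wires is computed by a $\sigma$-network of size $\co(W^{1-2^{-\Delta-2}})$.
\end{theorem}

\begin{proof}[Proof idea (the full proof is in Appendix~\ref{app:symmetric})]
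Only the gates of large fan-in are computed explicitly, and there are few of them. The gates of small fan-in are absorbed into low-degree polynomials, which we evaluate with Theorem~\ref{thm:parallel}. The cutoff between small and large grows with the level, so that it always exceeds the degree accumulated below it by a polynomial factor.
\end{proof}

Since $(1+x)(1-x)<1$ for $x=2^{-\Delta-2}$, we obtain the following.

\begin{corollary}
Suppose that $f:\{0,1\}^d\to\{0,1\}$ requires $\sigma$-networks of size $d^{1-o(1)}$ for some curved $\sigma$. Then, for every constant $\Delta$ and all large $d$, every depth-$\Delta$ symmetric circuit for $f$ has more than $d^{1+2^{-\Delta-2}}$ wires.
\end{corollary}

\begin{remark}[Barrier to near-linear lower bounds]
Wire lower bounds of this form are known for threshold circuits \citep{ips,zl}; see also \citet{ct}. However, the hard function in these bounds is parity, which is a single symmetric gate. We know of no function in $\mathsf{NP}$ with polynomially superlinear wire lower bounds for symmetric circuits of every constant depth, even when the gates are restricted to AND, OR and $\mathrm{MOD}_6$.
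\end{remark}

\begin{thebibliography}{99}
\small

\bibitem[Aaronson and Wigderson(2009)]{aw}
S.~Aaronson and A.~Wigderson. Algebrization: A new barrier in complexity theory. \emph{ACM Transactions on Computation Theory}, 1(1), 2009.

\bibitem[Ambainis et~al.(2010)]{acrsz}
A.~Ambainis, A.~Childs, B.~Reichardt, R.~\v{S}palek, and S.~Zhang. Any AND-OR formula of size $N$ can be evaluated in time $N^{1/2+o(1)}$ on a quantum computer. \emph{SIAM Journal on Computing}, 39(6), 2010.

\bibitem[Beals et~al.(2001)]{bbcmw}
R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf. Quantum lower bounds by polynomials. \emph{Journal of the ACM}, 48(4), 2001.

\bibitem[Buhrman et~al.(2007)]{bnrw}
H.~Buhrman, I.~Newman, H.~R\"ohrig, and R.~de~Wolf. Robust polynomials and quantum algorithms. \emph{Theory of Computing Systems}, 40(4), 2007.

\bibitem[Chattopadhyay et~al.(2019)]{clv}
A.~Chattopadhyay, S.~Lovett, and M.~Vinyals. Equality alone does not simulate randomness. In \emph{CCC}, 2019.

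\bibitem[Chen and Tell(2019)]{ct}
L.~Chen and R.~Tell. Bootstrapping results for threshold circuits ``just beyond'' known lower bounds. In \emph{STOC}, 2019.

\bibitem[Cheon et~al.(2017)]{ckks}
J.~H. Cheon, A.~Kim, M.~Kim, and Y.~Song. Homomorphic encryption for arithmetic of approximate numbers. In \emph{ASIACRYPT}, 2017.

\bibitem[DasGupta and Schnitger(1996)]{ds}
B.~DasGupta and G.~Schnitger. Analog versus discrete neural networks. \emph{Neural Computation}, 8(4), 1996.

\bibitem[Goldberg and Jerrum(1995)]{gj}
P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem[Impagliazzo et~al.(1997)]{ips}
R.~Impagliazzo, R.~Paturi, and M.~Saks. Size-depth tradeoffs for threshold circuits. \emph{SIAM Journal on Computing}, 26(3), 1997.

\bibitem[Impagliazzo et~al.(2012)]{imz}
R.~Impagliazzo, R.~Meka, and D.~Zuckerman. Pseudorandomness from shrinkage. In \emph{FOCS}, 2012.

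\bibitem[Koiran(1996)]{koiran}
P.~Koiran. VC dimension in circuit complexity. In \emph{CCC}, 1996.

\bibitem[Koiran and Sontag(1997)]{ks}
P.~Koiran and E.~Sontag. Neural networks with quadratic VC dimension. \emph{Journal of Computer and System Sciences}, 54(1), 1997.

\bibitem[Li et~al.(2026)]{lrww}
J.~Li, D.~Reichman, R.~Williams, and T.~Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

\bibitem[Maass et~al.(1991)]{mss}
W.~Maass, G.~Schnitger, and E.~Sontag. On the computational power of sigmoid versus Boolean threshold circuits. In \emph{FOCS}, 1991.

\bibitem[Reichardt(2011)]{reichardt}
B.~Reichardt. Reflections for quantum query algorithms. In \emph{SODA}, 2011.

\bibitem[Salem(1963)]{salem}
R.~Salem. \emph{Algebraic Numbers and Fourier Analysis}. Heath, 1963.

\bibitem[Tal(2014)]{tal}
A.~Tal. Shrinkage of De Morgan formulae by spectral techniques. In \emph{FOCS}, 2014.

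\bibitem[Valiant(1977)]{valiant}
L.~Valiant. Graph-theoretic arguments in low-level complexity. In \emph{MFCS}, 1977.

\bibitem[Vardi et~al.(2021)]{vrps}
G.~Vardi, D.~Reichman, T.~Pitassi, and O.~Shamir. Size and depth separation in approximating benign functions with neural networks. In \emph{COLT}, 2021. arXiv:2102.00314.

\bibitem[Zhou and Li(2026)]{zl}
H.~Zhou and J.~Li. ScaleShift: Base-two wire lower bounds for threshold circuits. arXiv:2612.00239, 2026.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:parallel}}

\subsection{Proof of Theorem~\ref{thm:parallel}}
\label{app:parallel}

Let $m=2\ell$ and $\Phi(z)=z^{m+1}-8z^m-1$. We need two lemmas, which are proved in Sections~\ref{app:roots} and~\ref{app:decode}.

\begin{lemma}
\label{lem:roots}
The roots of $\Phi$ are a real number $\theta\in(8,9)$ and $m$ distinct non-real numbers $\omega_1,\ldots,\omega_m$ with $\frac19\le|\omega_j|^m\le\frac17$. The degree-$m$ polynomial
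\[
e_j(z)=\frac{\Phi(z)}{(z-\omega_j)\Phi'(\omega_j)}
\]
equals $1$ at $\omega_j$, vanishes at all other roots of $\Phi$, and satisfies $\|e_j\|_1\le14$.
\end{lemma}

We number the roots so that $\omega_{\ell+j}=\overline{\omega_j}$ for $j\in[\ell]$.

\begin{lemma}
\label{lem:decode}
For every integer $B\ge2+\log m$ there is a quadratic network of size $\co(mB)$, with one input and $m$ outputs, that has the following property. Let $R\in\integers[z]$ satisfy $|R(\theta)|\le2^{mB}$ and $|R(\omega_j)|\le2^B$ for all $j$. On every input $\alpha$ with $|\alpha-R(\theta)|\le2^{-20mB}$, the $j$-th output is within $2^{-B}$ of $\re R(\omega_j)$. The network can be made layered with size $\co(m^2B)$.
\end{lemma}

\paragraph{Encoding.}
Let $K=\lceil m^2/\delta\rceil$. For $j\in[\ell]$, the polynomial $K(e_j+e_{\ell+j})$ has real coefficients. Round each of them to a nearest integer, and call the result $h_j$. By Lemma~\ref{lem:roots}, for $i,j\in[\ell]$,
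\[
\left|h_j(\omega_i)-K\cdot\mathbf{1}[i=j]\right|\le\frac{m+1}2,
\qquad
|h_j(\theta)|\le\frac12\sum_{k=0}^m9^k\le9^m.
\]
Let $n$ be the number of variables of $p$, and fix $\by^1,\ldots,\by^\ell\in Y$. For $a\in[n]$ and $j\in[\ell]$ define
\[
q_a=\sum_{i\in[\ell]}y^i_ah_i\in\integers[z],
\qquad
\tby^j=\frac1K\left(q_1(\omega_j),\ldots,q_n(\omega_j)\right).
\]
Then $\|\tby^j-\by^j\|_\infty\le\ell(m+1)/(2K)\le\delta$, and hence
\begin{equation}
\label{eq:slot}
|p(\tby^j)-g(\by^j)|\le\gamma.
\end{equation}

\paragraph{Evaluation.}
We may take $D$ to be an integer. Let $Q$ be as in the definition of height, and let $P(\bv)=QK^Dp(\bv/K)$. This polynomial has integer coefficients and cost at most $C$. Suppose that $X\ge K$ and $\|\bv\|_\infty,\|\bv'\|_\infty\le X$. Bounding each monomial separately gives
\begin{equation}
\label{eq:P}
|P(\bv)|\le2^HX^D,
\qquad
|P(\bv)-P(\bv')|\le D2^HX^{D-1}\|\bv-\bv'\|_\infty.
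\end{equation}
Let $R=P(q_1,\ldots,q_n)\in\integers[z]$. For $j\in[\ell]$ we have $R(\omega_j)=QK^Dp(\tby^j)$.

Put $X_0=Km9^m$. Since $\log K=\co(\log(\ell/\delta))$, there is an integer $B=\co(H+D\log(\ell/\delta)+\log(1/\gamma))$ with
\[
B\ge2+\log m,\qquad 2^{-B}\le\gamma,\qquad 2^H(2K)^D\le2^B,\qquad D2^HX_0^D\le2^{mB}.
\]
We have $|q_a(\theta)|\le X_0$. We also have $|q_a(\omega_j)|\le2K$ for $j\in[\ell]$, and by conjugation for all $j\in[m]$. By Eq.~\ref{eq:P}, the polynomial $R$ meets the conditions of Lemma~\ref{lem:decode}.

\paragraph{The network.}
The numbers $v_a=q_a(\theta)=\sum_iy_a^ih_i(\theta)$ are linear in the inputs, so they require no neurons. The network computes $\alpha=P(\bv)=R(\theta)$ with $C$ neurons, applies Lemma~\ref{lem:decode}, and divides the first $\ell$ outputs by $QK^D\ge1$. The $j$-th result is within $\gamma$ of $\re p(\tby^j)$. By Eq.~\ref{eq:slot}, it is within $2\gamma$ of $g(\by^j)$.

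The size is $C+\co(mB)$, or $C+\co(m^2B)$ in the layered case. We choose $c$ so that these are at most $C+T$ and $C+\ell T$, and so that $T\ge21mB$.

Finally, suppose that the input bits are perturbed by at most $2^{-T}$. Each $v_a$ then changes by at most $X_02^{-T}$, and its absolute value remains at most $2\ell9^m\le X_0$. By Eq.~\ref{eq:P}, we have $|\alpha-R(\theta)|\le2^{mB-T}\le2^{-20mB}$. So Lemma~\ref{lem:decode} still applies. \qed

\subsubsection{Proof of Lemma~\ref{lem:roots}}
\label{app:roots}

Since $\Phi(8)<0<\Phi(9)$, there is a root in $(8,9)$. On the unit circle $|z^{m+1}-1|<|8z^m|$, so by Rouch\'e's theorem the other $m$ roots lie in the open unit disc. Let $\omega$ be one of them. The equation $\omega^m(\omega-8)=1$ gives the bounds on $|\omega|^m$. It also shows that $\omega$ is not real, because $m$ is even. Next,
\[
|\Phi'(\omega)|=|\omega|^{m-1}\,|(m+1)\omega-8m|\ge\frac{7m-1}9,
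\]
so $\omega$ is a simple root, and $e_j$ takes the stated values. Finally,
\[
\frac{\Phi(z)}{z-\omega}=z^m+(\omega-8)\sum_{k=0}^{m-1}\omega^{m-1-k}z^k.
\]
Thus $\|e_j\|_1\le9(9m+1)/(7m-1)\le14$ for $m\ge2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:decode}}
\label{app:decode}

Let $\nu=2mB$ and $M=7mB$. For $k\in\integers$ let $a_k=2\pi\theta^k\alpha$. The network computes the complex numbers
\[
\zeta_k=1+\ii a_k\quad(-M-m\le k\le-M),
\qquad
\zeta_k=\zeta_{k-1}^8\,\zeta_{k-m-1}\quad(-M<k\le\nu+m),
\]
storing each as a pair of reals. Write $e_j(z)=\sum_{r=0}^me_{j,r}z^r$ and $\hat u_k=-\im\zeta_k/(2\pi)$. The $j$-th output is
\[
\re\Big(\omega_j^{-\nu}\sum_{r=0}^me_{j,r}\,\hat u_{\nu+r}\Big).
\]
The initial values are affine in $\alpha$, and the outputs are linear in the last $m+1$ values. There are $\co(mB)$ steps, each consisting of four complex multiplications, so the size is $\co(mB)$. A layered network only has to keep the last $m+1$ values at each step, which gives size $\co(m^2B)$.

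It remains to bound the error. We will use that $2\pi|\alpha|\le2^{2mB}$, and that $\theta^k\le16^{3mB}=2^{12mB}$ for all $k\le\nu+m$.

\paragraph{The recurrence approximates the phases.}
Let $\kappa=|a_{-M}|\le2^{2mB}8^{-M}=2^{-19mB}$. For the initial indices let $L_k$ be the principal natural logarithm of $\zeta_k$. For the others let $L_k=8L_{k-1}+L_{k-m-1}$. Then $\zeta_k=e^{L_k}$ throughout. We claim that
\[
|L_k-\ii a_k|\le\kappa|a_k|.
\]
For the initial indices, $|a_k|\le\kappa$, and the claim follows from $|\ln(1+w)-w|\le|w|^2$ for $|w|\le\frac12$. Since $\Phi(\theta)=0$, we have $a_k=8a_{k-1}+a_{k-m-1}$. All the $a_k$ have the same sign, so $|a_k|$ satisfies the same recurrence, and the claim follows by induction.

For $k\le\nu+m$ we have $\kappa|a_k|\le2^{-19mB}2^{14mB}\le2^{-10B}$. Therefore
\begin{equation}
\label{eq:phase}
|\zeta_k-e^{\ii a_k}|=|e^{L_k-\ii a_k}-1|\le2\cdot2^{-10B}.
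\end{equation}

\paragraph{The phases reveal power sums.}
Let $\nu\le k\le\nu+m$, and let $u_k=\sum_{j\in[m]}\omega_j^kR(\omega_j)$, which is real. The number $\theta^kR(\theta)+u_k$ is the sum of an integer polynomial over all roots of the monic integer polynomial $\Phi$. Hence it is an integer, and
\[
\sin(2\pi\theta^kR(\theta))=-\sin(2\pi u_k).
\]
By Lemma~\ref{lem:roots} and $m\le2^{B-1}$, we have $|u_k|\le m2^B7^{-2B}\le\frac12\cdot12^{-B}$. Using Eq.~\ref{eq:phase} and $|\sin x-x|\le|x|^3/6$,
\begin{align*}
|\hat u_k-u_k|
&\le\frac{|\im\zeta_k-\sin a_k|}{2\pi}
+\frac{|\sin a_k-\sin(2\pi\theta^kR(\theta))|}{2\pi}
+\left|\frac{\sin(2\pi u_k)}{2\pi}-u_k\right|\\
&\le2^{-10B}+\theta^k|\alpha-R(\theta)|+7|u_k|^3\\
&\le2^{-10B}+2^{-8mB}+1728^{-B}\le3\cdot2^{-10B}.
\end{align*}

\paragraph{The power sums determine the conjugates.}
We have
\[
\sum_{r=0}^me_{j,r}u_{\nu+r}=\sum_{i\in[m]}\omega_i^\nu R(\omega_i)e_j(\omega_i)=\omega_j^\nu R(\omega_j).
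\]
Since $|\omega_j|^{-\nu}\le81^B$ and $B\ge3$, the $j$-th output differs from $\re R(\omega_j)$ by at most $81^B\cdot14\cdot3\cdot2^{-10B}\le2^{-B}$. \qed

\section{Proofs for Section~\ref{sec:formulas}}

\subsection{Proof of Theorem~\ref{thm:formulas}}
\label{app:formulas}

The first lemma is a form of a known decomposition (cf.\ \citealp{imz,tal}). We prove it in Section~\ref{app:decompose} for completeness.

\begin{lemma}
\label{lem:decompose}
Let $F$ be a formula with at most $s$ leaves, and let $1\le t\le s$. Then $F$ is equivalent to $G(F_1,\ldots,F_\ell)$, where $\ell\le10s/t$, the formula $G$ has $\ell$ leaves, one for each argument, and each formula $F_j$ has at most $t$ leaves.
\end{lemma}

The second lemma gives one polynomial for all formulas of a given size (see Section~\ref{app:universal}).

\begin{lemma}
\label{lem:universal}
For every $\epsilon>0$ there are an integer $k\ge2$ and $\delta\in(0,\frac12]$ such that the following holds. For every $t=k^r$ there are a polynomial $p_r$, a set $Y_r$ of Boolean vectors and a function $g_r:Y_r\to\{0,1\}$ with these properties.
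\begin{enumerate}
\item The polynomial $p_r$ $(\delta,\frac1{200})$-represents $g_r$.
\item Its degree and height are $\co(t^{1/2+\epsilon})$, and it is the output of a layered quadratic network of size $\co(t^{1+\epsilon})$.
\item For every formula $F$ with at most $t$ leaves there is a vector $\by_F(\bx)$ of constants and literals such that $\by_F(\bx)\in Y_r$ and $g_r(\by_F(\bx))=F(\bx)$ for all $\bx$.
\end{enumerate}
The hidden constants depend only on $\epsilon$.
\end{lemma}

We may assume that $S$ is large. Let $t\le S$ be a power of $k$, and write the given formula as $G(F_1,\ldots,F_\ell)$ by Lemma~\ref{lem:decompose}. Apply Theorem~\ref{thm:parallel} to $p_r$ with the inputs $\by_{F_1}(\bx),\ldots,\by_{F_\ell}(\bx)$, which are affine in $\bx$. This gives every $F_j(\bx)$ to within $\frac1{100}$, with
\[
C=\co(t^{1+\epsilon}),\qquad T=\co(\ell\,t^{1/2+\epsilon}\log S).
\]
We evaluate $G$ on these values gate by gate. We use $A(uv)$ for AND, and $1-A((1-u)(1-v))$ for OR. If $u$ and $v$ have error at most $\frac1{100}$, then the product has error at most $\frac3{100}$. By Eq.~\ref{eq:amp}, the gate again has error at most $\frac1{100}$. This stage takes $\co(\ell)$ neurons, or $\co(\ell^2)$ if it is made layered by copying values.

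The resulting quadratic network has size
\[
\co\left(t^{1+\epsilon}+(S/t)\,t^{1/2+\epsilon}\log S\right).
\]
For $S^{2/3}\le t<kS^{2/3}$, this is $\co(S^{2/3+\epsilon})$. The layered version has size
\[
\co\left(t^{1+\epsilon}+(S/t)^2\,t^{1/2+\epsilon}\log S\right).
\]
For $S^{4/5}\le t<kS^{4/5}$, this is $\co(S^{4/5+\epsilon})$. Lemma~\ref{lem:curved} converts both to $\sigma$-networks. \qed

\subsubsection{Proof of Lemma~\ref{lem:decompose}}
\label{app:decompose}

Call a node \emph{large} if it has more than $t$ leaves below it. If the root is not large, take $\ell=1$. Otherwise, say that a large node has type $0$, $1$ or $2$ according to its number of large children. Nodes of type $0$ have disjoint sets of leaves, so there are at most $s/t$ of them. The number of nodes of type $2$ is one less. The nodes of type $1$ form maximal paths, each ending just above a different node of type $0$ or $2$. Hence there are at most $2s/t$ such paths.

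Every node on a path has one side subformula with at most $t$ leaves. Cut each path greedily into segments whose side subformulas have at most $t$ leaves in total. Two consecutive segments of a path together have more than $t$ such leaves. So the total number of segments is at most $2s/t$ plus the number of paths, which is at most $4s/t$.

A segment computes a function $\varphi(\bx,u)$, where $u$ is the value of the large node just below it. Negations occur only at leaves, so $\varphi$ is monotone in $u$, and
\[
\varphi(\bx,u)=\varphi(\bx,0)\vee\left(\varphi(\bx,1)\wedge u\right).
\]
Both $\varphi(\bx,0)$ and $\varphi(\bx,1)$ have formulas with at most $t$ leaves. Rewrite every segment in this way, noting that $u$ appears only once. Take as the $F_j$ these two formulas for each segment, and the two children of each node of type $0$. Their number is at most $8s/t+2s/t$. \qed

\subsubsection{Proof of Lemma~\ref{lem:universal}}
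\label{app:universal}

We first note that bounded multilinear polynomials tolerate complex noise.

\begin{lemma}
\label{lem:multilinear}
Let $p$ be multilinear in $n$ variables, with $|p|\le M$ on $\{0,1\}^n$. Every coefficient of degree $e$ has absolute value at most $2^eM$. If $\by\in\{0,1\}^n$, $\tby\in\complex^n$ and $\|\tby-\by\|_\infty\le\delta\le\frac1{2n}$, then $|p(\tby)-p(\by)|\le4Mn\delta$.
\end{lemma}
\begin{proof}
By M\"obius inversion, a coefficient of degree $e$ is a signed sum of $2^e$ values of $p$. For the second claim, negating variables allows us to assume $\by=\mathbf{0}$. The difference is then at most $M\sum_{e\ge1}\binom ne(2\delta)^e=M((1+2\delta)^n-1)\le4Mn\delta$.
\end{proof}

\paragraph{One programmable gate.}
Let $k$ be a constant to be chosen, and let $b=10k$. Let $\cg$ be the finite set of functions on $\{0,1\}^b$ that have formulas with at most $b$ leaves. By Theorem~\ref{thm:adeg} and a small perturbation of the coefficients, each $G\in\cg$ is within $\frac1{100}$ of a rational multilinear polynomial $a_G$ of degree $\co(\sqrt b)$. Let
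\[
\gamma=\frac1{200b},\qquad\delta=\frac{\gamma}{|\cg|},\qquad j=\lceil\log\log(1/\gamma)\rceil,
\]
and define
\[
\Psi(\bw,\by)=A^j\Big(\sum_{G\in\cg}w_G\,a_G(\by)\Big).
\]
The degree of $\Psi$ is at most an integer $D_0\ge2$ with $D_0=\co(3^j\sqrt b)=\co(\sqrt k\log^2k)$, where the constants are absolute. Fix $k$ so large that $D_0\le k^{1/2+\epsilon}$ and $b\le k^{1+\epsilon}$. From now on $\Psi$ is a fixed polynomial.

Let $\tilde\bw$ be within $\delta$ of the unit vector indexed by $G^*\in\cg$, and let $\tby$ be within $\gamma$ of $\by\in\{0,1\}^b$, both in the maximum norm over $\complex$. By Lemma~\ref{lem:multilinear} with $M=2$, every $G$ satisfies $|a_G(\tby)-G(\by)|\le\frac1{100}+8b\gamma=\frac1{20}$. In particular, $|a_G(\tby)|\le2$. So the argument of $A^j$ is within $\frac1{20}+2|\cg|\delta\le\frac18$ of $G^*(\by)$. By Eq.~\ref{eq:amp},
\begin{equation}
\label{eq:gate}
|\Psi(\tilde\bw,\tby)-G^*(\by)|\le\gamma.
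\end{equation}

\paragraph{Composition.}
Let $p_0(y)=g_0(y)=y$ and $Y_0=\{0,1\}$. For $r\ge1$, on disjoint sets of variables, let
\[
p_r(\bw,\by^1,\ldots,\by^b)=\Psi\left(\bw,p_{r-1}(\by^1),\ldots,p_{r-1}(\by^b)\right).
\]
Let $Y_r$ consist of the vectors in which $\bw$ is a unit vector and all $\by^i$ lie in $Y_{r-1}$. If $\bw$ is indexed by $G$, let $g_r$ take the value $G(g_{r-1}(\by^1),\ldots,g_{r-1}(\by^b))$. Since $\delta\le\gamma$, Eq.~\ref{eq:gate} shows by induction that $p_r$ $(\delta,\gamma)$-represents $g_r$. This proves (1).

For (3), the case $r=0$ is immediate. If $r\ge1$ and $F$ has at most $k^r$ leaves, then Lemma~\ref{lem:decompose} writes it as $G(F_1,\ldots,F_b)$ with $G\in\cg$, where each $F_i$ has at most $k^{r-1}$ leaves and unused arguments are set to $0$. Let $\by_F$ consist of the unit vector indexed by $G$, followed by $\by_{F_1},\ldots,\by_{F_b}$.

For (2), the degree of $p_r$ is at most $D_0^r\le t^{1/2+\epsilon}$. To bound the height, fix positive integers $Q,h$ such that $Q\Psi$ has integer coefficients and $Q,\|Q\Psi\|_1\le2^h$. Let $Q_0=1$ and $Q_r=Q\cdot Q_{r-1}^{D_0}$. By induction, $Q_rp_r$ has integer coefficients. Since $\|\cdot\|_1$ is submultiplicative, the numbers $H_r=\log\max\{Q_r,\|Q_rp_r\|_1\}$ satisfy $H_0=0$ and $H_r\le h+D_0H_{r-1}$. Hence $H_r\le hD_0^r$.

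Finally, a layered network for $p_r$ runs $b$ networks for $p_{r-1}$ side by side, copies $\bw$ through their $\co(r)$ layers, and then applies a fixed layered network for $\Psi$. Its size satisfies $C_r\le bC_{r-1}+\co(r)$, so $C_r=\co(b^r)=\co(t^{1+\epsilon})$. \qed

\section{Proofs for Section~\ref{sec:barriers}}

\subsection{Proof of Theorem~\ref{thm:valiant}}
\label{app:valiant}

By \citet{valiant}, from a circuit of fan-in two, size $\co(d)$ and depth $\co(\log d)$ one can remove $\co(d/\log\log d)$ wires so that all remaining paths have length at most $0.01\log d$. Let $V$ consist of the output gate and the gates at which the removed wires start. Each $v\in V$ is computed from the inputs and the earlier gates of $V$ in depth at most $0.01\log d+1$. Every function of two bits has a formula with at most four leaves. Hence $v$ is given by a formula $F_v$ in the inputs and these earlier gates, with $\co(d^{0.02})$ leaves.

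Let $\beta\in\{0,1\}^V$ be the most frequent vector of values of the gates in $V$, and let $X$ be the set of inputs that produce it. Then $X$ has density at least $2^{-|V|}$, and $f$ is constant on $X$. By induction over $V$ in topological order, $\bx\in X$ if and only if $F_v(\bx,\beta)=\beta_v$ for all $v\in V$. This condition is a formula with $\co(d^{1.02})$ leaves. Since $1.02\cdot\frac23<0.7$, Theorem~\ref{thm:formulas} gives the required network. \qed

\subsection{Proof of Theorem~\ref{thm:symmetric}}
\label{app:symmetric}

Hidden constants may depend on $\Delta$. We assume that $W$ is large and that every gate has an incoming wire. The following lemma, proved in Section~\ref{app:table}, evaluates a symmetric gate from an approximate count.

\begin{lemma}
\label{lem:table}
Let $1\le w\le W$ and $\varphi:\{0,\ldots,w\}\to\{0,1\}$. There is a quadratic network of size $\co(\sqrt w+\log^2W)$ which, given a real number within $\frac1{10}$ of some $u\in\{0,\ldots,w\}$, outputs $\varphi(u)$ to within $2^{-W}$.
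\end{lemma}

Let
\[
\lambda=\left\lceil W^{2^{-\Delta-1}}\right\rceil,\qquad t_i=\lambda^{2^{i-1}},\qquad D_i=t_1\cdots t_i,\qquad D_0=1.
\]
Thus $t_i=\lambda D_{i-1}$, and $\lambda\le t_i=\co(W^{1/4})$ for $i\in[\Delta]$. The \emph{level} of a gate is the length of the longest path to it from an input, and inputs have level $0$. A gate of level $i$ is \emph{heavy} if it is the output gate or has more than $t_i$ incoming wires. Otherwise it is \emph{light}. A \emph{source} is an input or a heavy gate.

\paragraph{A polynomial for light gates.}
Let $U_0(y)=y$. For $i\ge1$, take copies $V_1,\ldots,V_{t_i}$ of $U_{i-1}$ on disjoint variables, and new variables $w_0,\ldots,w_{t_i}$. Let
\[
U_i=\sum_{u=0}^{t_i}w_u\cdot\Big(\text{the coefficient of $z^u$ in }\prod_{a=1}^{t_i}(1-V_a+V_az)\Big).
\]
This polynomial is multilinear and has integer coefficients. On Boolean inputs it equals $w_u$ for $u=\sum_aV_a$. Its degree and its number of variables are $\co(D_i)$. Expanding the product one factor at a time takes $\co(t_i^2)=\co(\lambda D_i)$ multiplications. By induction, $U_i$ has cost $\co(\lambda D_i)$.

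Let $v$ be a constant, a source, or a light gate of level at most $i$. We claim that both $v$ and $\neg v$ can be obtained from $U_i$ by substituting constants and literals of sources whose levels are at most that of $v$. This is clear for $i=0$. If $v$ is a light gate of level exactly $i$, we use the $V_a$ for its incoming wires, set the unused ones to $0$, and take as $w_0,\ldots,w_{t_i}$ the table of $v$ or of $\neg v$. In all other cases, we use $V_1$ for $v$ or $\neg v$, set the other $V_a$ to $0$, and put $w_u=\mathbf{1}[u=1]$.

\paragraph{Computing the heavy gates.}
We compute the heavy gates level by level, each to within $2^{-W}$. Suppose that this has been done below level $i$. Split the incoming wires of each heavy gate of level $i$ into groups of $t_i$, padding the last group with zeros. The number of groups is $\ell\le2W/t_i+1=\co(W/t_i)$.

Let $p$ be the sum of $t_i$ copies of $U_{i-1}$ on disjoint variables. By the claim, the number of ones in each group is the value of $p$ at a vector of constants and literals of sources of lower levels. The polynomial $p$ is multilinear and is bounded by $t_i$ on Boolean inputs. Its degree is $D=\co(t_i/\lambda)$. Its cost and its number $n$ of variables are $\co(t_i^2)=\co(\sqrt W)$. By Lemma~\ref{lem:multilinear}, $\|p\|_1\le(n+1)^D2^Dt_i$, so its height is $\co(D\log W)$. By the same lemma, $p$ $(\delta,\gamma)$-represents its own restriction to $\{0,1\}^n$, with $\gamma=1/(20W)$ and $\delta=\gamma/(4nt_i)$.

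We apply Theorem~\ref{thm:parallel} to all $\ell$ groups together. Here
\[
T=\co(\ell D\log W)=\co\left((W/\lambda)\log W\right).
\]
In particular $T\le W$, so the sources are known with sufficient accuracy. A gate has at most $W$ groups. Adding the outputs for these groups gives its count to within $2\gamma W=\frac1{10}$. Lemma~\ref{lem:table} then gives its value to within $2^{-W}$.

\paragraph{The size.}
A heavy gate other than the output has $w>\lambda$ incoming wires. So there are at most $W/\lambda$ such gates, and each satisfies $\sqrt w\le w/\sqrt\lambda$. Summing over the levels and the heavy gates, the quadratic network has size
\[
\co\left(\sqrt W+\frac W\lambda\log^2W+\frac W{\sqrt\lambda}\right)=\co\left(W^{1-2^{-\Delta-2}}\right).
\]
Lemma~\ref{lem:curved} completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:table}}
\label{app:table}

The map $A$ preserves $[0,1]$, and $A(\frac12+x)=\frac12+x(\frac32-2x^2)$. So it preserves each side of $\frac12$, and multiplies the distance from $\frac12$ by at least $\frac65$ as long as this distance is at most $\frac38$. Together with Eq.~\ref{eq:amp}, this shows that $\co(\log W)$ iterations of $A$ take any point of $[0,1]$ at distance at least $\frac1{16W}$ from $\frac12$ to within $2^{-W}$ of the nearer endpoint.

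We extract the $e=\lceil\log(w+1)\rceil$ binary digits of $u$, starting from the most significant one. Suppose that the current remainder $z$ is within $\frac14$ of an integer in $[0,2^{a+1})$, where $a<e$. The point
\[
\frac12+\frac{z-2^a+\frac12}{2^{a+2}}
\]
lies in $[0,1]$, at distance at least $2^{-a-4}\ge\frac1{16W}$ from $\frac12$. It exceeds $\frac12$ exactly when the digit of weight $2^a$ is $1$. We compute this digit to within $2^{-W}$, and subtract $2^a$ times the result from $z$. The error in the remainder never exceeds $\frac1{10}+2^e2^{-W}\le\frac14$, so the process can continue. In total it uses $\co(\log^2W)$ neurons.

Now view $\varphi$ as a function of the $e$ digits, extended by zeros, and consider its multilinear polynomial. Split the digits into two halves, and compute all monomials in each half. The polynomial is a sum, over the monomials of the first half, of that monomial times a linear combination of the monomials of the second half. So it has cost $\co(2^{e/2})=\co(\sqrt w)$. By Lemma~\ref{lem:multilinear}, its value at the approximate digits is within $4e2^{-W}\le\frac18$ of $\varphi(u)$. By Eq.~\ref{eq:amp}, another $\lceil\log W\rceil$ iterations of $A$ reduce the error to at most $2^{-W}$. \qed

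\end{document}
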